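\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof That Whitening a Query Shrinks\\
Confidence Regions Under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency releases the mean of a normal sample with Gaussian noise, under Random
Differential Privacy with parameters $(\varepsilon,\delta,\gamma)$. Shoham and Rinott
proved that, for small $\gamma$, an analyst gets a smaller confidence region by asking
for the whitened mean instead. Their proof rests on a tail comparison for weighted
sums of gamma variables and on majorization. We replace both by two elementary
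one-line inequalities. The resulting proof is self-contained, holds for every
$\gamma\in(0,1)$, and shows that whitening is optimal among all invertible linear
adjustments of the query.
\end{abstract}

\section{Introduction}

An agency holds a dataset $S$, a matrix with one row for each of $n$ individuals. It
answers a query $h(S)\in\R^k$, $k>1$, by the Gaussian mechanism $\M_h(S)=h(S)+U$,
where $U\sim N(0,\sigma^2I)$ is independent of $S$ and $\sigma>0$. We write $S\sim S'$
when two datasets are neighbors, that is, differ in one row. Fix $\varepsilon>0$ and
$\delta\in(0,1)$. The mechanism \emph{protects} the pair $(S,S')$ if
\begin{equation}\label{eq:DP}
P(\M_h(S)\in E)\le e^{\varepsilon}P(\M_h(S')\in E)+\delta
\quad\text{for all measurable }E,
\end{equation}
where only $U$ is random. Differential Privacy, DP$(\varepsilon,\delta)$, means that
all neighboring pairs are protected. Random Differential Privacy (RDP) allows an
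unprotected set of pairs of probability $\gamma$. As in \cite{SR}, mechanisms are said
to have \emph{the same level} of privacy when each uses the least noise that protects
the required pairs, for the same parameters.

The analyst turns the response into an estimator $X\sim N(\mu^*,V)$ of a vector $\mu^*$
and, for some $t>0$, reports the \emph{standard region}
$CR^t=\{\mu:(X-\mu)^TV^{-1}(X-\mu)\le t\}$. The vector $V^{-1/2}(X-\mu^*)$ is standard
normal, and $CR^t$ is a translate of the image of the unit ball under $(tV)^{1/2}$.
Writing $\omega_k$ for the volume of that ball, we get
\begin{equation}\label{eq:CR}
P(\mu^*\in CR^t)=P(\chi^2_k\le t),\qquad \Vol(CR^t)=\omega_k\,t^{k/2}\sqrt{\det V}.
\end{equation}

Shoham and Rinott \cite{SR} showed that this volume can be reduced by transforming the
query before posing it. We give a simpler proof of their Theorem 3.3, on normal data.
We regard it as their main theorem, and it is the one with a substantial proof. It
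appears below as Theorem \ref{th:main}, with all four of its parts and without its
restriction to small $\gamma$. The idea is that the protected pairs form an ellipsoid
in whitened coordinates. Privacy forces this ellipsoid to have a large probability,
hence a large volume, and this in turn forces a large confidence region. Section
\ref{sec:fixed} briefly treats the companion theorem for fixed data; the main proof
needs only Lemma \ref{le:tau} from that section. We do not revisit the results of
\cite{SR} on testing.

\textbf{Some related work}: The only earlier proof known to us is that of \cite{SR}.
(We follow the arXiv text, and have not compared it with the conference version
\cite{SR22}.) It compares the upper tail of a weighted sum of $\chi^2_1$ variables with
that of the sum in which each weight is replaced by the \emph{arithmetic} mean of the
weights. This comparison is quoted from Diaconis and Perlman \cite{DP}, with an explicit
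range from later work; see \cite{RS}. It is followed by a Schur-convexity argument. The
explicit range obtained is $\gamma\le P(\chi^2_k>2k)$, which is about $0.062$ for $k=6$
and $0.001$ for $k=30$.

Our two inequalities are classical. The first, \eqref{eq:exchange}, is the
Neyman--Pearson exchange argument, by which a region of highest density has the least
volume for its probability. For ellipsoids its conclusion is equivalent to Okamoto's
inequality \cite{Ok}, the comparison with the \emph{geometric} mean of the weights; see
Yu \cite{Yu} for generalizations. The second, \eqref{eq:ratio}, is a form of Minkowski's
determinant inequality for diagonal matrices. Whitening is a standard step in private
mean estimation \cite{KLSU}. Mechanisms have been compared through the volumes of sets
that contain the changes of a query in \cite{AS}, and optimal Gaussian noise for
$\ell_p$ error is studied in \cite{NT}.

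Our contribution is the observation that a comparison of volumes is all that the theorem
requires. This has three consequences. First, no tail comparison or majorization is
needed, and none of the works above is used in a proof. Second, the two volume
inequalities of the theorem, which have separate proofs in \cite{SR}, follow from one
argument together with their cases of equality. Third, that argument covers every
$\gamma$ and every invertible linear adjustment.

\section{Fixed datasets}\label{sec:fixed}

Let the rows of $S$ range over a product $C_1\times\dots\times C_d$, and let the
components of $f=(f_1,\dots,f_k)$ depend on disjoint sets of columns. Let
$\widetilde S\sim\widetilde S'$ maximize $\|f(S)-f(S')\|$ over neighbors, and suppose
that $\psi=f(\widetilde S)-f(\widetilde S')$ has no zero coordinate. We also assume that
$f$ is invariant under permutations of the rows, as means and medians are. Theorem 2.1
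of \cite{SR} does not state this assumption, but an example in the Appendix shows that
it cannot simply be omitted.

For $\xi\in\R^k_{>0}$ put $f_\xi=\Diag(\xi)^{1/2}f$ and $\M_\xi(S)=f_\xi(S)+U$, where
$\sigma$ is fixed at the least value that gives DP$(\varepsilon,\delta)$ for $f$. Let
$CR^t_\xi$ be the standard region for $\mu^*=f(S)$ based on
$\Diag(\xi)^{-1/2}\M_\xi(S)\sim N(\mu^*,\sigma^2\Diag(\xi)^{-1})$.

\begin{theorem}\label{th:fixed}\leavevmode

{\rm(\textbf{1})} The confidence level of $CR^t_\xi$ does not depend on $\xi$.

{\rm(\textbf{2})} Mechanisms $\M_\xi$ with the same level of DP share the value of
$\Lambda(\xi)=(\sum_i\xi_i\psi_i^2)^{1/2}/\sigma$.

{\rm(\textbf{3})} Among the $\xi$ that give the same level of DP as $(1,\dots,1)$, the
unique minimizer of $\Vol(CR^t_\xi)$ is $\xi_i^*=\|\psi\|^2/(k\psi_i^2)$. It strictly
improves on the query $f$ unless all $\psi_i^2$ are equal.
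\end{theorem}

All that we need to know about privacy, here and in the next section, is the following
qualitative form of Theorem 8 of Balle and Wang \cite{BW}. The Appendix has a short
direct proof.

\begin{lemma}\label{le:tau}
There is a number $\tau=\tau(\varepsilon,\delta)\in(0,\infty)$ such that $\M_h$ protects
$(S,S')$ if and only if $\|h(S)-h(S')\|\le\tau\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Part (1) is contained in \eqref{eq:CR}. For Part (2), we claim that
$|f_i(S)-f_i(S')|\le|\psi_i|$ for all $S\sim S'$. If not, permute the rows of $S,S'$ so
that they differ in the same row as $\widetilde S,\widetilde S'$, and copy the columns
used by $f_i$ from $S,S'$ into $\widetilde S,\widetilde S'$. This increases
$\|f(\widetilde S)-f(\widetilde S')\|$, a contradiction. Hence
$\max_{S\sim S'}\|f_\xi(S)-f_\xi(S')\|=\sigma\Lambda(\xi)$, and by Lemma \ref{le:tau}
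the level is $(\varepsilon,\delta)$ exactly when $\Lambda(\xi)=\tau$.

In Part (3), the numbers $\xi_i\psi_i^2$ therefore have the fixed sum $\|\psi\|^2$. By
\eqref{eq:CR} the volume is proportional to $(\prod_i\xi_i\psi_i^2)^{-1/2}$. By the
arithmetic--geometric mean inequality it is least exactly when each of these numbers
equals $\|\psi\|^2/k$.
\end{proof}

In \cite{SR} the minimizer is found by Lagrange multipliers, and the mean inequality is
mentioned afterwards to compare $\xi^*$ with $(1,\dots,1)$.

\section{Random normal data}\label{sec:random}

Now let $S_1,\dots,S_{n+1}$ be iid $N(\mu^*,\Sigma)$ vectors in $\R^k$, with $\mu^*$
unknown and $\Sigma$ known and positive definite. Consider the neighbors
$S=(S_1,\dots,S_n)$ and $S'=(S_1,\dots,S_{n-1},S_{n+1})$. With $\Sigma_n=\Sigma/n$, the
original query and the whitened query are
\[
f(S)=\frac1n\sum_{\ell=1}^nS_\ell\sim N(\mu^*,\Sigma_n),\qquad
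g(S)=\Sigma_n^{-1/2}f(S).
\]

\begin{definition}[\cite{HRW}]
Let $\gamma\in(0,1)$. A mechanism is {\rm RDP}$(\varepsilon,\delta,\gamma)$ if it
protects the random pair $(S,S')$ with probability at least $1-\gamma$.
\end{definition}

In \cite{SR} this is achieved by protecting all pairs in one of the \emph{privacy sets}
\[
H_g=\{(S,S'):\|g(S)-g(S')\|\le D(g)\},\qquad
H_f=\{(S,S'):\|f(S)-f(S')\|\le D(f)\},
\]
where $D(g)$ and $D(f)$ are chosen to give each set probability $1-\gamma$. These two
numbers are the sensitivities (the largest changes in norm) of $g$ on $H_g$ and of $f$
on $H_f$. The sensitivity of $f$ on $H_g$ is $D(fg)=\max_{H_g}\|f(S)-f(S')\|$.

\subsection{Confidence regions}

Let $\M_h^H$ denote the Gaussian mechanism for the query $h$ that protects the pairs in
$H$. The table lists the three mechanisms to be compared and their standard regions.
\[
\begin{array}{ccccc}
\text{mechanism}&\text{noise variance}&\text{estimator }X&\text{covariance }V&
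\text{region}\\ \hline
\rule{0pt}{14pt}\M_g^{H_g}&\sigma_g^2&\Sigma_n^{1/2}\M_g^{H_g}(S)&
(1+\sigma_g^2)\Sigma_n&CR^t_g\\[3pt]
\M_f^{H_g}&\sigma_{fg}^2&\M_f^{H_g}(S)&\Sigma_n+\sigma_{fg}^2I&CR^t_{fg}\\[3pt]
\M_f^{H_f}&\sigma_f^2&\M_f^{H_f}(S)&\Sigma_n+\sigma_f^2I&CR^t_f
\end{array}
\]
The next result is Theorem 3.3 of \cite{SR}, where Part (4) is asserted only for
sufficiently small $\gamma$.

\begin{theorem}\label{th:main}
Let $t>0$ and $\gamma\in(0,1)$, and let the three mechanisms have the same level
{\rm RDP}$(\varepsilon,\delta,\gamma)$.

{\rm(\textbf{1})} For every $\mu^*$, the regions $CR^t_g$, $CR^t_{fg}$ and $CR^t_f$
cover $\mu^*$ with the same probability.

{\rm(\textbf{2})} $D(g)/\sigma_g=D(fg)/\sigma_{fg}=D(f)/\sigma_f$.

{\rm(\textbf{3})} $\Vol(CR^t_g)\le\Vol(CR^t_{fg})$.

{\rm(\textbf{4})} $\Vol(CR^t_g)\le\Vol(CR^t_f)$.

\noindent Both inequalities are strict if $\Sigma_n$ has two distinct eigenvalues.
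\end{theorem}

\begin{proof}
Part (1) is contained in \eqref{eq:CR}, whatever the noise variances. By Lemma
\ref{le:tau}, the least noise that protects a set with sensitivity $D$ has
$\sigma=D/\tau$. So the three ratios in Part (2) all equal $\tau$.

We prove Parts (3) and (4) together. Let $(\sigma,CR^t)$ stand for either
$(\sigma_{fg},CR^t_{fg})$ or $(\sigma_f,CR^t_f)$. Let $\lambda_1,\dots,\lambda_k$ be the
eigenvalues of $\Sigma_n$, and put $x_i=\sigma^2/(\lambda_i\sigma_g^2)$. Consider
$W=g(S)-g(S')\sim N(0,\frac2nI)$ and the sets
\[
B=\{w:\|w\|\le\tau\sigma_g\},\qquad K=\{w:\|\Sigma_n^{1/2}w\|\le\tau\sigma\}.
\]
The event $W\in B$ is $H_g$. The event $W\in K$ says that
$\|f(S)-f(S')\|\le\tau\sigma$, which holds throughout the privacy set of the mechanism
in question. Hence $P(W\in B)=1-\gamma\le P(W\in K)$.

Let $c>0$ be the value of the density of $W$ on the boundary of $B$. The density is at
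least $c$ in $B$ and at most $c$ outside it, so
\begin{equation}\label{eq:exchange}
c\Vol(B\setminus K)\le P(W\in B\setminus K)\le P(W\in K\setminus B)
\le c\Vol(K\setminus B).
\end{equation}
Thus $\Vol(B)\le\Vol(K)$. The semi-axes of the ellipsoid $K$ are $\sqrt{x_i}$ times the
radius of $B$, so this says that $\prod_ix_i\ge1$.

Put $\theta=\sigma_g^2/(1+\sigma_g^2)\in(0,1)$. By strict concavity of the logarithm,
$1-\theta+\theta x\ge x^\theta$ for $x>0$, with equality only at $x=1$. Therefore
\eqref{eq:CR} gives
\begin{equation}\label{eq:ratio}
\left(\frac{\Vol(CR^t)}{\Vol(CR^t_g)}\right)^{2}
=\prod_{i=1}^k\frac{\lambda_i+\sigma^2}{\lambda_i(1+\sigma_g^2)}
=\prod_{i=1}^k(1-\theta+\theta x_i)
\ge\Big(\prod_{i=1}^kx_i\Big)^{\theta}\ge1.
\end{equation}
If the two volumes are equal, then every $x_i$ is $1$, so the $\lambda_i$ coincide.
\end{proof}

The proof also shows why a restriction on $\gamma$ arises in \cite{SR}. For
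$\sigma=\sigma_f$, the bound $\prod_ix_i\ge1$ says that $D(f)^2/D(g)^2$ is at least the
geometric mean of the $\lambda_i$. The argument of \cite{SR} passes through the stronger
claim that it is at least their arithmetic mean. As $\gamma\to1$, the equally probable
sets $B$ and $K$ shrink to the origin, so the ratio of their volumes tends to $1$ and
$D(f)^2/D(g)^2$ tends to the geometric mean. For unequal $\lambda_i$, the stronger claim
is therefore false when $\gamma$ is near $1$.

\subsection{General linear adjustments}

The same two inequalities compare $g$ with every invertible linear transformation of
$f$, whatever privacy set the agency uses.

\begin{theorem}\label{th:all}
Let $A$ be an invertible $k\times k$ matrix, and suppose that $\M(S)=Af(S)+U$, with
$U\sim N(0,\sigma^2I)$, is {\rm RDP}$(\varepsilon,\delta,\gamma)$. Then the standard
region $CR^t$ based on $A^{-1}\M(S)$ satisfies $\Vol(CR^t_g)\le\Vol(CR^t)$, with
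equality if and only if $A\Sigma_nA^T=(\sigma^2/\sigma_g^2)I$.
\end{theorem}

\begin{proof}
In the preceding proof, let the $\lambda_i$ be the eigenvalues of $A\Sigma_nA^T$ and let
$K=\{w:\|A\Sigma_n^{1/2}w\|\le\tau\sigma\}$. The semi-axes of $K$ are again $\sqrt{x_i}$
times the radius of $B$. By Lemma \ref{le:tau}, RDP means that $P(W\in K)\ge1-\gamma$,
so \eqref{eq:exchange} holds. Applying $A$ to both estimators preserves the ratio of the
volumes of their regions, and turns their covariances into $A\Sigma_nA^T+\sigma^2I$ and
$(1+\sigma_g^2)A\Sigma_nA^T$. So \eqref{eq:ratio} holds as well, and the ratio is $1$
exactly when all $x_i=1$.
\end{proof}

\section{Appendix}

\noindent\textbf{\textit{Proof} of Lemma \ref{le:tau}}.
Put $u=\|h(S)-h(S')\|/\sigma$. After a translation, a rotation and a rescaling, the two
responses have distributions $N(ue_1,I)$ and $N(0,I)$. The difference
$P(\M_h(S)\in E)-e^\varepsilon P(\M_h(S')\in E)$ is largest when $E$ is the set where
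the ratio of their densities exceeds $e^\varepsilon$. This set is a half-space
$\{z:z_1>a\}$ if $u>0$, and is empty if $u=0$. With $\Phi$ the standard normal
distribution function, \eqref{eq:DP} is thus equivalent to
\[
F(u):=\sup_{a\in\R}\,[\Phi(u-a)-e^\varepsilon\Phi(-a)]\le\delta.
\]
Each bracket is strictly increasing and $1$-Lipschitz in $u$, and the supremum is
attained for $u>0$. Hence $F$ is continuous and strictly increasing on $[0,\infty)$.
Also $F(0)=0$, and taking $a=u/2$ shows that $F(u)\to1$ as $u\to\infty$. So
$\tau=F^{-1}(\delta)$ has the required property. \qed

\medskip
\noindent\textbf{The invariance assumption in Theorem \ref{th:fixed}}.
Let $S=(s_{\ell j})$ range over the $2\times2$ matrices with entries in $[0,1]$, and let
$f(S)=(2s_{11}+s_{21},\ s_{12}+2s_{22})$. The components use disjoint columns, and we may
take $\psi=(2,1)$, which gives $\xi^*=(5/8,5/2)$. The squared sensitivity of $f_\xi$ is
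$\max(4\xi_1+\xi_2,\ \xi_1+4\xi_2)$. It equals $5$ at $\xi=(1,1)$ and $85/8$ at $\xi^*$,
so $\M_{\xi^*}$ is not DP$(\varepsilon,\delta)$. This issue does not affect Theorems
\ref{th:main} and \ref{th:all}.

\end{document}
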